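\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\newcommand{\happy}{\textsf{HaPPY-Mine}\xspace}
\newcommand{\cd}{c^{\dagger}}

\title{Tiered HaPPY-Mine: Capping Market Shares at Almost Linear Hashrate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tiered HaPPY-Mine}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A block reward should attract a large hashrate without letting one miner
control much of it. The \happy reward of Kiffer and Rajaraman decays with
exponent $\delta>0$ once the hashrate passes a threshold $Q$. Their main theorem
describes its pure equilibria under asymmetric linear costs. Once the coin is
worth $L>1$ times the value at which the hashrate starts to exceed $Q$, every
miner's share is below $1/(\delta+1)$, but the hashrate is only
$QL^{1/(\delta+1)}$.

We extend this theorem to a family of \emph{tiered} reward functions. In the
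same model, an equilibrium always exists and its total hashrate is unique. For
$L>1$, every equilibrium obeys the same cap on shares, and one has exactly the
shares of \happy. One tiered function, depending only on $\delta$ and $Q$, has
hashrate at least $QL\exp(-\sqrt{8\ln(\delta+1)\ln L})=QL^{1-o(1)}$. The constant
$8$ is optimal among proportionally divided rewards of size at most one that
depend only on the total hashrate and must handle any number of miners. For
this class we also find the exact range of $L$ over which the hashrate can stay
within a given factor of $QL$ under the cap. Tiered rewards are discontinuous
and non-monotone, and their set of participants need not be unique. We prove
that each of these features is needed to beat the worst-case hashrate of \happy,
and give a continuous variant, with a weaker guarantee on shares, for a bounded
number of miners and a bounded range of $L$.
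\end{abstract}

\section{Introduction}

A proof-of-work blockchain pays miners to make its history expensive to
rewrite. This requires the total hashrate to be large, so that an outsider
cannot match it. It also requires the hashrate to be spread over several
miners, so that no insider controls the chain. A fixed block reward does poorly
on the second count: Arnosti and Weinberg~\cite{AW} showed that differences in
cost lead to concentrated equilibria.

Kiffer and Rajaraman~\cite{KR} proposed \happy, which pays
$\min(1,(Q/H)^\delta)$ per block when the total hashrate is $H$. It follows from
their main theorem that, whenever the equilibrium hashrate exceeds $Q$, every
miner holds less than a fraction $1/(\delta+1)$ of it, whatever its cost
advantage. The price is slow growth. With $\delta=1$, the smallest exponent for
which this cap excludes a majority miner, a millionfold rise in the value of
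the coin raises the hashrate only a thousandfold. Kiffer and Rajaraman point out
that a threshold set too low can stall the security of the system, and they
suggest revising $Q$ by occasional hard forks. Can a single reward function,
fixed in advance, keep the cap while the hashrate grows almost in proportion to
the value of the coin?

\subsection{Main contributions}

We answer this question in the model of~\cite{KR}. Costs are linear, equilibria
are pure, and the reward is a function of total hashrate, at most one, that is
divided proportionally. Fix $\delta>0$ and $Q>0$. The \emph{scale} $L$ of a cost
profile, defined in Section~\ref{sec:background}, is proportional to the value
of the coin. For $L>1$ the hashrate of \happy is $QL^{1/(\delta+1)}$.

\begin{enumerate}
\item We introduce \emph{tiered} rewards and determine all their equilibria
(Theorem~\ref{thm:main}). The main theorem of~\cite{KR}, for $\delta>0$, is the
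case of one tier. An equilibrium always exists and the total hashrate is
unique. For $L>1$, all shares are below $1/(\delta+1)$ in every equilibrium, and
some equilibrium has the same participants and shares as \happy.

\item We raise the exponent of the hashrate from $1/(\delta+1)$ to $1-o(1)$. One
tiered reward satisfies
\[
H\ \ge\ QL\exp\bigl(-\sqrt{8\ln(\delta+1)\ln L}\,\bigr)
\]
in every equilibrium with $L>1$ (Corollary~\ref{cor:all}). For $\Lambda>1$ and any
$R$ between $1$ and
\[
\Phi(\Lambda)=\prod_{j\ge0}\Bigl(1+\frac{\Lambda-1}{(\delta+1)^j}\Bigr),
\]
another satisfies $H\ge QL/\Lambda$ for $1<L\le R$ (Corollary~\ref{cor:range}).
\happy does so only up to $L=\Lambda^{1+1/\delta}$.

\item We show that the constant $8$ and the range $\Phi(\Lambda)$ are optimal among
all reward functions that must handle any number of miners, even if only one
equilibrium per cost profile has to meet the cap and the hashrate bound
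(Theorem~\ref{thm:lower}).

\item Tiered rewards are discontinuous and non-monotone, and their set of
participants need not be unique. We show that when the number of miners is
unrestricted, a reward function lacking any one of these features cannot
guarantee the cap for all $L>1$ with a better hashrate bound than \happy
(Theorem~\ref{thm:rigid}). For a bounded number of miners, a continuous reward
attains every range $R<\Phi(\Lambda)$, with the cap holding in all equilibria that
are not Pareto dominated by another equilibrium (Theorem~\ref{thm:cont}).
\end{enumerate}

\noindent\textbf{Outline of the paper.}
Section~\ref{sec:background} gives the model and the theorem of~\cite{KR}.
Section~\ref{sec:tiered} defines tiered rewards, and Section~\ref{sec:eq} finds
their equilibria. Section~\ref{sec:limits} treats arbitrary reward functions.
Sections~\ref{sec:discussion} and~\ref{sec:related} discuss limitations and
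related work. The appendix contains the remaining proofs.

\section{Background}\label{sec:background}

\noindent\textbf{The mining game.}
A \emph{cost profile} consists of $m\ge2$ miners with costs
$0<c_1\le\dots\le c_m<\infty$. Miner $i$ chooses a hashrate $q_i\ge0$ and
\emph{participates} if $q_i>0$. We write $H=\sum_iq_i$ and call $s_i=q_i/H$ the
\emph{share} of miner $i$. A \emph{reward function} is any map
$r:(0,\infty)\to[0,1]$. Its \emph{rate} $p(H)=r(H)/H$ is the payment per unit of
hashrate. The utility of miner $i$ is
\[
U_i(q)=q_i\,(p(H)-c_i),
\]
and is zero when $q_i=0$. Equilibrium always means pure Nash equilibrium.

Throughout, $\delta>0$ and $Q>0$ are fixed and $k=\delta+1$. Put
\[
y_i(c)=\max(1-c_i/c,\,0),\qquad X(c)=\sum_i y_i(c).
\]
The function $X$ is continuous, is strictly increasing where it is positive, and
tends to $m$. Define $c^*$ by $X(c^*)=1$. Define $\cd$ by $X(\cd)=k$ if $m>k$, and
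put $\cd=\infty$ otherwise. Then $c^*<\cd$.

\smallskip
\noindent\textbf{Equilibria of the static reward and of \happy.}
For $r=1$ the unique equilibrium has $H=1/c^*$ and $s_i=y_i(c^*)$~\cite{AW}. For
$r(H)=\min(1,(Q/H)^\delta)$, Theorem~1 of~\cite{KR} states that an equilibrium
exists and that every equilibrium is as follows.
\begin{enumerate}
\item[(a)] If $c^*>1/Q$, then $H=1/c^*$ and $s_i=y_i(c^*)$.
\item[(b)] If $c^*\le1/Q\le\cd$, then $H=Q$ and $y_i(1/Q)/k\le s_i\le y_i(1/Q)$.
\item[(c)] If $\cd<1/Q$, then $H=(Q^\delta/\cd)^{1/k}$ and $s_i=y_i(\cd)/k$.
\end{enumerate}
We use these results only for comparison.

\smallskip
\noindent\textbf{Scale, loss and decentralization.}
The \emph{scale} of a cost profile is $L=1/(Q\cd)$, so case (c) is the case $L>1$.
Multiplying the value of the coin by some factor amounts to dividing all costs
by it, which multiplies $L$ by the same factor. An equilibrium is
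\emph{decentralized} if $H>0$ and all shares are at most $1/k$. For $L>1$, the
\emph{loss} of an equilibrium is
\[
\frac{QL}{H}=\frac1{\cd H}.
\]
The benchmark $QL=1/\cd$ is the supremum of the hashrates that \happy attains in
case (c) if its threshold is tuned with knowledge of the costs. With the
threshold fixed at $Q$, its loss is $L^{\delta/k}$.

\smallskip
\noindent\textbf{Properties of proportional allocation.}
Every reward function gives an allocation that is nonnegative, symmetric and
weakly budget-balanced in the sense of Chen, Papadimitriou and
Roughgarden~\cite{CPR}. Splitting a hashrate among several identities, or
merging several hashrates, does not change the total payment to those involved.
The Sybil axiom of~\cite{CPR} also lets a miner discard hashrate. That stronger
axiom forces $r$ to be nondecreasing, so neither \happy nor a tiered reward
satisfies it.

\section{Tiered Block Reward}\label{sec:tiered}

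We first look at the decision of one miner. Suppose the total hashrate is $H$,
the rate is $P=p(H)>0$, and miner $i$ changes its hashrate by $zH$, where
$z\ge-s_i$. Suppose the new rate is $P_z=P/(1+\sigma z)$, where $\sigma\ge0$ and
$1+\sigma z>0$. The miner gains
\begin{equation}\label{eq:gain}
H\bigl[(s_i+z)(P_z-c_i)-s_i(P-c_i)\bigr]
=HzP_z\Bigl(1-\frac{c_i}{P_z}-\sigma s_i\Bigr).
\end{equation}
If the new rate is lower than $P_z$, the gain is at most this amount. Hence,
provided $p((1+z)H)\le P_z$, we have two tests.
\begin{enumerate}
\item[(U)] An increase ($z>0$) is not profitable if $\sigma s_i\ge y_i(P_z)$. In
particular, $\sigma s_i\ge y_i(P)$ suffices.
\item[(D)] A decrease ($z<0$) is not profitable if $\sigma>0$ and
$\sigma s_i\le y_i(P)$. In this case $1+\sigma z>0$ holds automatically.
\end{enumerate}

Thus a miner with share $1/k$ and negligible cost is deterred from multiplying
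the total by $\lambda>1$ if the rate falls by a factor $1+k(\lambda-1)$. The reward
then falls by a factor $k-\delta/\lambda$. Deterring a long sequence of small steps
compounds these factors to $\lambda^\delta$, which is the decay of \happy. Deterring
one jump costs a factor less than $k$, however long the jump is. We therefore
confine the equilibria to short intervals that lie far apart.

\begin{definition}
A \emph{schedule} is a sequence $Q=a_0<b_0<a_1<b_1<\cdots$ that either is infinite
and unbounded or ends with $b_N=\infty$. We call $(a_j,b_j]$ a \emph{tier} and
$(b_j,a_{j+1}]$ a \emph{gap}. Put $\lambda_j=a_{j+1}/b_j$ and
\begin{equation}\label{eq:uv}
u_0=\frac1Q,\qquad v_j=u_j\Bigl(\frac{a_j}{b_j}\Bigr)^k,\qquad
u_{j+1}=\frac{v_j}{1+k(\lambda_j-1)}.
\end{equation}
For a fixed $\theta\in[0,1)$, the \emph{tiered reward} is $r(H)=Hp(H)$, where
\[
p(H)=\begin{cases}
1/H & \text{if } H\le Q,\\
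u_j(a_j/H)^k & \text{if } a_j<H\le b_j,\\
\theta u_{j+1} & \text{if } b_j<H\le a_{j+1}.
\end{cases}
\]
\end{definition}

The schedule with $b_0=\infty$ gives \happy. The choice of $\theta$ affects none of
our results. By~\eqref{eq:uv}, the rewards on the two sides of a gap satisfy
\begin{equation}\label{eq:drop}
\frac{b_jv_j}{k}<a_{j+1}u_{j+1}=\frac{b_jv_j}{k-\delta/\lambda_j}<b_jv_j.
\end{equation}
Utilities are not concave, so we need a global bound on the rate.

\begin{proposition}\label{prop:tangent}
A tiered reward satisfies $r\le1$. If $H=Q$ or $H$ lies in a tier, then
\[
p((1+z)H)\le\frac{p(H)}{1+kz}\qquad\text{for all } z>-1/k.
\]
\end{proposition}
\begin{proof}
Let $W$ be the continuous function that equals $1/p$ outside the gaps and is
affine on each gap. Then $p\le1/W$. The slope of $W$ rises from $1$ to $k$ at $Q$.
On a tier, $W$ is a positive multiple of $H^k$, so it is convex with $W'=kW/H$.
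By~\eqref{eq:uv}, its slope on gap $j$ is $k/(b_jv_j)$, which is its left
derivative at $b_j$. At $a_{j+1}$ the slope rises strictly, to
$k/(a_{j+1}u_{j+1})$, by~\eqref{eq:drop}. So $W$ is convex.

The supporting line on $(0,Q]$ gives $W(H)\ge H$, and hence $r\le1$. At each $H$ in
the statement, the supporting line of slope $kW(H)/H$ gives
$W((1+z)H)\ge(1+kz)/p(H)$. \qed
\end{proof}

\section{Tiered HaPPY-Mine Equilibrium Analysis}\label{sec:eq}

\subsection{Examples with two tiers}

Let $\delta=Q=1$ and take the tiers $(1,2]$ and $(26,\infty)$. Then $v_0=1/4$ and
$u_1=1/100$. Both examples are instances of Theorem~\ref{thm:main}.

\smallskip
\noindent\textbf{Example 1: three miners of cost $c$.}
Here $\cd=3c$. For $1/4<3c<1$ the equilibrium is that of \happy. At $3c=1/4$ the
hashrate reaches $2$, and it stays there as $c$ falls further. A miner holding
$2/3$ who jumps to the start of the second tier gains, in the limit,
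\[
(24+\tfrac23)(\tfrac1{100}-c)-\tfrac23(\tfrac14-c)=8(\tfrac1{100}-3c).
\]
So the equilibrium at $H=2$ disappears when $\cd<u_1$, which is exactly when one
appears in the second tier. From then on $H=2.6/\sqrt{\cd}$, compared with
$1/\sqrt{\cd}$ for \happy.

\smallskip
\noindent\textbf{Example 2: costs $c,5c,6c$.}
Here $c^*=6c$ and $\cd=12c$. The static reward gives shares $5/6,1/6,0$. For
$\cd<1/100$, both \happy and the tiered reward have a unique equilibrium, with
shares $11/24,7/24,6/24$. The tiered reward again has $2.6$ times the hashrate.

\subsection{General analysis of tiered rewards}

We derive necessary conditions for each possible position of $H$, and then show
that they are sufficient. If $p(H)>0$ and $p$ has a one-sided derivative
$-\sigma p(H)/H$ at $H$, then the corresponding derivative of $U_i$ is
$p(H)(1-\sigma s_i)-c_i$. So in an equilibrium every miner satisfies
\begin{equation}\label{eq:foc}
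\begin{aligned}
\sigma s_i&\le y_i(p(H)) &&\text{for a left derivative,}\\
\sigma s_i&\ge y_i(p(H)) &&\text{for a right derivative.}
\end{aligned}
\end{equation}

\begin{proposition}[No equilibrium in a gap]\label{prop:gap}
No equilibrium has $H=0$ or $H\in(b_j,a_{j+1}]$.
\end{proposition}
\begin{proof}
If $H=0$, any miner can collect the whole reward at arbitrarily small cost. If
$H\in(b_j,a_{j+1}]$, take a participant $i$. Its utility is nonnegative, so
$c_i\le\theta u_{j+1}<u_{j+1}$. By raising the total to just above $a_{j+1}$, it
obtains a utility arbitrarily close to $(q_i+a_{j+1}-H)(u_{j+1}-c_i)$. This
exceeds its present utility $q_i(\theta u_{j+1}-c_i)$. \qed
\end{proof}

\begin{proposition}[Necessary conditions outside the gaps]\label{prop:nec}
In an equilibrium, every miner $i$ satisfies
\begin{align}
&s_i=y_i(1/H) &&\text{if } 0<H<Q,\label{eq:A}\\
&y_i(1/Q)/k\le s_i\le y_i(1/Q) &&\text{if } H=Q,\label{eq:B}\\
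&s_i=y_i(p(H))/k &&\text{if } a_j<H<b_j,\label{eq:C}\\
&y_i(u_{j+1})/k\le s_i\le y_i(v_j)/k &&\text{if } H=b_j.\label{eq:D}
\end{align}
\end{proposition}
\begin{proof}
Everything except the lower bound in~\eqref{eq:D} follows from~\eqref{eq:foc},
with $\sigma=1$ below $Q$ and $\sigma=k$ on tiers. For that bound, let miner $i$
raise the total from $b_j$ to just above $a_{j+1}$. By~\eqref{eq:uv}, its gain
tends to~\eqref{eq:gain} with $\sigma=k$, $z=\lambda_j-1$ and $P_z=u_{j+1}$. This
limit is nonpositive, so $ks_i\ge1-c_i/u_{j+1}$. \qed
\end{proof}

\begin{lemma}[Sufficiency]\label{lem:suff}
A vector $q$ that satisfies one of \eqref{eq:A}--\eqref{eq:D} for all $i$, including
the condition on $H$, is an equilibrium.
\end{lemma}
\begin{proof}
For $H\le Q$, the bound $r\le1$ lets us use (U) and (D) with $\sigma=1$. For $H=Q$ and
for $H$ in a tier, Proposition~\ref{prop:tangent} lets us use them with
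$\sigma=k$. This excludes all deviations under~\eqref{eq:A} and~\eqref{eq:C}.
Under~\eqref{eq:B}, use (D) with $\sigma=1$ and (U) with $\sigma=k$.

Under~\eqref{eq:D}, take $\sigma=k$. Test (D) excludes decreases, and in particular
$U_i(q)\ge0$. An increase to a total above $a_{j+1}$ has $P_z\le u_{j+1}$, so (U)
excludes it. An increase into gap $j$ gives a utility that is either nonpositive
or at most $(q_i+a_{j+1}-b_j)(u_{j+1}-c_i)$. The latter is at most $U_i(q)$,
by~\eqref{eq:gain} with $z=\lambda_j-1$ and the lower bound in~\eqref{eq:D}. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $\delta>0$, $Q>0$, schedule and cost profile, the tiered reward has an
equilibrium, and all equilibria have the same total hashrate $H$. Exactly one of
the following cases applies.
\begin{enumerate}
\item[(a)] If $c^*>1/Q$, the equilibrium is unique, with $H=1/c^*$ and
$s_i=y_i(c^*)$.
\item[(b)] If $c^*\le1/Q\le\cd$, the equilibria are the vectors with $H=Q$ and
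\[y_i(1/Q)/k\le s_i\le y_i(1/Q).\]
\item[(c)] If $v_j<\cd<u_j$, the equilibrium is unique, with
\[H=a_j(u_j/\cd)^{1/k},\qquad s_i=y_i(\cd)/k.\]
\item[(d)] If $u_{j+1}\le\cd\le v_j$, the equilibria are the vectors with $H=b_j$
and
\[y_i(u_{j+1})/k\le s_i\le y_i(v_j)/k.\]
\end{enumerate}
In particular, if $L>1$, then every share in every equilibrium is below $1/k$,
and the \happy shares $y_i(\cd)/k$ occur in an equilibrium.
\end{theorem}
\begin{proof}
The sequence $1/Q=u_0>v_0>u_1>\cdots$ either ends with $v_N=0$ or tends to zero,
because $u_j\le1/a_j$. Since $c^*<\cd$, the cases partition the cost profiles, and
(c) and (d) together cover $L>1$.

Sum each of \eqref{eq:A}--\eqref{eq:D} over the miners. Shares that satisfy the
condition and add up to one exist if and only if, respectively,
\[
X(1/H)=1,\quad 1\le X(1/Q)\le k,\quad X(p(H))=k,\quad X(u_{j+1})\le k\le X(v_j).
\]
With the restrictions on $H$, these are precisely cases (a)--(d) and the stated
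values of $H$. Propositions~\ref{prop:gap} and~\ref{prop:nec} and
Lemma~\ref{lem:suff} now give the description of the equilibria. The last
sentence holds because $y_i$ is nondecreasing and less than one. \qed
\end{proof}

The cap on shares does not depend on the schedule, so we are free to choose the
schedule to make the hashrate large.

\begin{corollary}\label{cor:all}
There is a schedule, depending only on $\delta$ and $Q$, for which every
equilibrium of every cost profile with $L>1$ satisfies
\[
H\ge QL\exp\bigl(-\sqrt{8\ln k\,\ln L}\,\bigr).
\]
\end{corollary}
\begin{proof}
Choose $b_j$ and $a_{j+1}$ successively so that
\[
u_j/v_j=k^{2^{-j-1}},\qquad v_j/u_{j+1}=k^{j+1}.
\]
Then $\lambda_j\ge2-1/k>1$, so the schedule is unbounded. Let $u_{j+1}\le\cd<u_j$. By
Theorem~\ref{thm:main}, $H$ lies in tier $j$ and $p(H)=k^t\cd$ for some
$t\in[0,j+1]$.

If $j=0$, the loss is at most $L$, and $L\le k^{3/2}$. The claim follows because
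$\ln L\le8\ln k$.

Let $j\ge1$. The reward falls by a factor at most $u_i/v_i$ across tier $i$, and
these factors have product at most $k$. By~\eqref{eq:drop} it falls by a factor
less than $k$ across each gap. So $r(H)\ge k^{-j-1}$, and the loss $k^t/r(H)$ is at
most $k^{j+1+t}$. On the other hand,
\[
\log_kL=\log_k(u_0/\cd)\ge j(j+1)/2+t.
\]
The inequality $(j+1+t)^2\le4j(j+1)+8t$ holds at $t=0$ and at $t=j+1$, so by
convexity it holds in between. Hence $j+1+t\le\sqrt{8\log_kL}$, which is the
claim. \qed
\end{proof}

At moderate scales a tiered reward can have less hashrate than \happy, since the
total waits at $b_j$ in case (d). This deficit can be made arbitrarily small. The
proof is in Appendix~A.

\begin{corollary}\label{cor:eps}
For every $\varepsilon>0$ there are a schedule and a constant
$\rho=\rho(\delta,\varepsilon)>0$ such that every equilibrium with $L>1$ satisfies
\[
H\ge\max\Bigl(\frac{QL^{1/k}}{1+\varepsilon},\
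\rho\,QL\exp\bigl(-\sqrt{8\ln k\,\ln L}\,\bigr)\Bigr).
\]
\end{corollary}

A designer may instead fix an acceptable loss and ask for the widest range of
scales. For $g\ge1$, recall that $\Phi(g)=\prod_{j\ge0}(1+(g-1)k^{-j})$.

\begin{corollary}\label{cor:range}
Let $\Lambda>1$ and $1<R<\Phi(\Lambda)$. There is a finite schedule for which every
equilibrium with $1<L\le R$ has loss at most $\Lambda$.
\end{corollary}
\begin{proof}
Choose $N$ such that the first $N$ factors of $\Phi(\Lambda)$ have product greater
than $R$. For $\omega\ge1$ define
\[
g_0=\Lambda,\qquad g_{j+1}=1+(\omega^{-\delta}g_j-1)/k.
\]
At $\omega=1$ we have $g_j=1+(\Lambda-1)k^{-j}$. By continuity we can fix $\omega>1$
with $g_0,\dots,g_N>1$ and $\prod_{j<N}g_j>R$. Put $b_j=\omega a_j$ and
$\lambda_j=g_{j+1}$ for $j<N$, and put $b_N=\infty$. Induction using~\eqref{eq:uv}
gives, for $j<N$,
\[
a_ju_j=g_j/\Lambda,\qquad b_ju_{j+1}=1/\Lambda,\qquad u_j/u_{j+1}=\omega g_j.
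\]
So $u_N<1/(QR)$, and a profile with $1<L\le R$ has $u_{j+1}\le\cd<u_j$ for some
$j<N$. In case (c), $\cd H=r(H)\ge b_jv_j>1/\Lambda$. In case (d),
$\cd H\ge u_{j+1}b_j=1/\Lambda$. \qed
\end{proof}

The function $\Phi$ grows faster than every power of $\Lambda$. For $\delta=1$, \happy
keeps its loss at most $10$ up to $L=100$, whereas $\Phi(10)\approx995$. It keeps its
loss at most $100$ up to $L=10^4$, whereas $\Phi(100)\approx4.6\cdot10^8$.

\section{Limits of Hashrate-Pegged Rewards}\label{sec:limits}

Now let $r$ be an arbitrary reward function, with no regularity assumed. Let
$I\subseteq(1,\infty)$ be an interval that is open on the left, and let
$\Lambda(\cdot)$ be a positive continuous function on $I$. We say that $r$
\emph{guarantees loss $\Lambda(\cdot)$ on $I$} if every cost profile with $L\in I$, with
any number of miners, has at least one decentralized equilibrium of loss at
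most $\Lambda(L)$. Section~\ref{sec:eq} gave such guarantees for all equilibria.

\smallskip
\noindent\textbf{Optimality of tiered rewards.}
In Lemma~\ref{lem:limit} and in the proofs of Theorems~\ref{thm:lower}
and~\ref{thm:rigid}, we choose the unit of hashrate so that $Q=1$. For $x\in I$,
let $T_n(x)$ be the profile in which miner~1 has cost $1/n$ and $n$ other miners
have cost $1/x$. For large $n$ it has
\[
\cd=\frac{n/x+1/n}{n-\delta},
\]
so its scale tends to $x$ from below and lies in $I$. Fix a decentralized
equilibrium of $T_n(x)$ that meets the guarantee. Call its total $H^{(n)}$ and its
rate $P^{(n)}$.

\begin{lemma}\label{lem:limit}
Suppose $r$ guarantees loss $\Lambda(\cdot)$ on $I$. For each $x\in I$, the pairs
$(H^{(n)},1/P^{(n)})$ have a convergent subsequence. Fix one, with limit
$(H_x,w_x)$. Then
\begin{align}
&H_x\le w_x\le x\le\Lambda(x)H_x,\label{eq:cover}\\
&p(H')\le\frac{1}{w_x(1+k(H'/H_x-1))} &&\text{for all } H'>H_x,\label{eq:above}\\
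&w_{x'}\ge w_x\bigl(1+k(H_{x'}/H_x-1)\bigr) &&\text{whenever } H_{x'}>H_x.
\label{eq:step}
\end{align}
\end{lemma}
\begin{proof}
Miner~1 has share less than one, so a miner of cost $1/x$ participates and
$P^{(n)}\ge1/x$. With $r\le1$ this gives $H^{(n)}\le1/P^{(n)}\le x$. So a convergent
subsequence exists, and the loss bound completes~\eqref{eq:cover}.

Let $H'>H_x$ and put $D=H'-H^{(n)}$, which is positive for large $n$ in the
subsequence. Miner~1 does not gain by adding $D$, so
$(q_1+D)(p(H')-1/n)\le q_1P^{(n)}$. Since $q_1\le H^{(n)}/k$,
\[
p(H')\le\frac1n+\frac{P^{(n)}}{1+kD/H^{(n)}}.
\]
The limit is~\eqref{eq:above}. Applying~\eqref{eq:above} to the equilibrium totals
that converge to $H_{x'}$ gives~\eqref{eq:step}. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If a reward function guarantees a constant loss $\Lambda>1$ on $(1,R]$,
then $R\le\Phi(\Lambda)$.
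\item[(b)] If $0<C<\sqrt{8\ln k}$ and $L_0\ge1$, then no reward function guarantees
loss $\exp(C\sqrt{\ln L})$ on $(L_0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (a) here and (b) in Appendix~B. The function $\Phi$ is an everywhere
convergent power series in $g-1$ with nonnegative coefficients. So it is
continuous, increasing and convex on $[1,\infty)$. Moreover $\Phi(1)=1$, $\Phi(g)>g$
for $g>1$, and
\begin{equation}\label{eq:phi}
\Phi(g)=g\,\Phi\bigl((g+\delta)/k\bigr).
\end{equation}

Let $K\subseteq[1/\Lambda,R]^2$ be the closure of $\{(H_x,w_x):1<x\le R\}$. By
continuity, \eqref{eq:step} holds for any two points of $K$ with distinct first
coordinates. To a point $(H,w)\in K$ attach
\[
g=\Lambda H/w\in[1,\Lambda],\qquad F=w\,\Phi(g)\ge\Lambda H.
\]

\emph{Claim.} If $(H,w),(H',w')\in K$ satisfy $H'>H$ and $w'\le\Lambda H$, then
$F'\le F$.

To see this, put $\zeta=w/w'$. The hypotheses and~\eqref{eq:step} give
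$1/g\le\zeta<1$ and
\[
g'=g\zeta H'/H\le g(1+\delta\zeta)/k.
\]
As a function of $\zeta$, the quantity $\Phi(g(1+\delta\zeta)/k)$ is convex on
$[1/g,1]$. It equals $\zeta\Phi(g)$ at $\zeta=1$, and by~\eqref{eq:phi} also at
$\zeta=1/g$. Hence $\Phi(g')\le\zeta\Phi(g)$, which proves the claim.

Let $K_0$ be the compact set of points of $K$ with $F\le\Phi(\Lambda)$. A limit point
of $(H_x,w_x)$ as $x\downarrow1$ has $w\le1\le\Lambda H$, so it lies in $K_0$. Choose
$(H,w)\in K_0$ with $H$ maximal and put $Y=\Lambda H$. Then $1\le Y\le\Phi(\Lambda)$, so
it suffices to show that $R\le Y$.

Suppose $Y<R$, and let $x\in(Y,R]$. By~\eqref{eq:cover}, $H_x>H$.
By~\eqref{eq:step}, $g>\Lambda H_x/w_x\ge1$, and so
\[
Y=wg<w\Phi(g)\le\Phi(\Lambda).
\]
By maximality $(H_x,w_x)\notin K_0$, so the claim forces $Y<w_x\le x$. Letting
$x\downarrow Y$ along a subsequence gives a point $(H',Y)\in K$ with $H'\ge H$ and
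$F'\ge\Phi(\Lambda)$. If $H'=H$, then $g'=1$ and $F'=Y<\Phi(\Lambda)$, a contradiction.
If $H'>H$, the claim puts this point in $K_0$, contradicting maximality. \qed
\end{proof}

\smallskip
\noindent\textbf{When \happy is optimal.}
\happy has all four properties in the next theorem. Any one of them rules out a
better guarantee. The proof is in Appendix~B.

\begin{theorem}\label{thm:rigid}
Suppose $r$ guarantees loss $\Lambda(\cdot)$ on $(1,\infty)$ and has at least one of the
following properties.
\begin{enumerate}
\item[(i)] It is right-continuous.
\item[(ii)] For each profile with $L>1$, all equilibria have the same set of
participants.
\item[(iii)] It is nonincreasing.
\item[(iv)] It is upper semicontinuous, and every equilibrium of every profile
with $L>1$ is decentralized.
\end{enumerate}
Then $\Lambda(L)\ge L^{\delta/k}$ for all $L>1$.
\end{theorem}

\smallskip
\noindent\textbf{A bounded number of miners.}
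The obstruction to continuity uses arbitrarily many miners. Given a bound on
their number, a continuous reward attains the full range of
Corollary~\ref{cor:range}. Call an equilibrium \emph{inclusive} if all shares are
below $1/k$ and every participant of \happy, that is, every miner with $c_i<\cd$,
participates. The following is also proved in Appendix~B.

\begin{theorem}\label{thm:cont}
Let $\Lambda>1$, $1<R<\Phi(\Lambda)$ and $M\ge2$. There is a continuous reward function
with a nonincreasing rate such that every profile with $m\le M$ and $1<L\le R$ has
the following properties. An inclusive equilibrium exists, and every equilibrium
has loss at most $\Lambda$. Every equilibrium that is not inclusive is Pareto
dominated, for the miners, by one that is.
\end{theorem}

\section{Discussion}\label{sec:discussion}

\noindent\textbf{What is kept and what is given up.}
Tiered rewards keep the budget of \happy, the existence of equilibria, the
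uniqueness of the total hashrate and the cap on shares. Their hashrate also
remains at most that of the static reward: for $L>1$ we have
$H\le1/p(H)\le1/\cd<1/c^*$, and cases (a) and (b) are unchanged. In case (d),
individual shares need not be unique. Some equilibria there can have fewer
participants than \happy, although all have more than $\delta+1$. For $L\le1$
neither reward guarantees the cap.

\smallskip
\noindent\textbf{The jumps.}
The upward jump at $a_{j+1}$ removes unwanted equilibria by offering miners an
improvement whose supremum is not attained. It does not remove the
corresponding approximate equilibria. By Theorem~\ref{thm:rigid}(iv), some failure
of upper semicontinuity is necessary to beat \happy with the cap in all
equilibria. Theorem~\ref{thm:cont} shows that the gain in hashrate survives without
jumps if the number of miners is bounded and they avoid dominated equilibria.
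Like~\cite{KR}, we treat the hashrate as exactly observable. We make no claim
about mixed equilibria or noisy estimates of the hashrate.

\smallskip
\noindent\textbf{Setting the schedule.}
The parameter $\delta$ fixes the cap, and $Q$ fixes the hashrate above which it
applies. A designer who can bound the future scale can use
Corollary~\ref{cor:range}. One who cannot can use Corollary~\ref{cor:all}
or~\ref{cor:eps}. A designer who wants to suppress hashrate, for instance to
save energy, has a different objective from the one studied here.

\section{Related work}\label{sec:related}

The closest work is that of Kiffer and Rajaraman~\cite{KR}. The model, the power
law used inside each tier, the threshold $\cd$ and the one-tier case of
Theorem~\ref{thm:main} are theirs. They build on Arnosti and Weinberg~\cite{AW},
from whom the function $X$ is taken, and on the axioms of~\cite{CPR}.

The mining game is a Cournot oligopoly with inverse demand $p$. Solving for each
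player's share at a given total and then summing is a standard
technique~\cite{SY,CH}. So is the use of generalized concavity, such as the
convexity of $1/p$, to verify best responses; see Ewerhart~\cite{Ew}. General
existence or uniqueness theorems appear in~\cite{Ew,vMQ,vMS}. They concern a
given demand curve with suitable concavity or monotone elasticity. Here the
curve is designed under a budget, and the gain comes from giving up such
regularity. Removing equilibria through unattained best responses is a familiar
device in implementation theory, and Jackson~\cite{Ja} discusses its drawbacks.

Rewards that depend on the hashrate also appear in the proof-of-mining
proposal~\cite{Lao}, in Targeted Nakamoto~\cite{Ar}, which steers the hashrate
toward a target interval, and in the study of mining with external
utilities~\cite{BKW}. Garimidi, Neuder and Roughgarden~\cite{GNR} trade social
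cost against concentration when procuring a fixed amount of work. Li, Wang and
Cartlidge~\cite{LWC} study participation and concentration in a two-parameter
family of contests and determine which of them are Sybil-proof. We are not aware
of earlier work that improves the hashrate of \happy under the same budget and
cap, or that bounds this tradeoff over all reward functions.

\appendix
\section*{Appendix}

\subsection*{A\quad Proof of Corollary~\ref{cor:eps}}

Put $A_j=u_ja_j^k$. The hashrate of \happy is $QL^{1/k}=(A_0/\cd)^{1/k}$. For $j<N$
take $b_j=2a_j$ and $\lambda_j=1+\varepsilon$, so that
\[
A_{j+1}/A_j=(1+\varepsilon)^k/(1+k\varepsilon)>1.
\]
From $a_N$ on, use the schedule of Corollary~\ref{cor:all} multiplied by $a_N/Q$.
The number
\[
\gamma=\inf_{x>1}x^{\delta/k}\exp\bigl(-\sqrt{8\ln k\,\ln x}\,\bigr)
\]
is positive and does not depend on $N$. Choose $N$ with
$\gamma(A_N/A_0)^{1/k}\ge1$.

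Suppose first that $u_{j+1}\le\cd<u_j$ with $j<N$. In case (c),
$H=(A_j/\cd)^{1/k}\ge QL^{1/k}$. In case (d),
\[
(1+\varepsilon)H=a_{j+1}=(A_{j+1}/u_{j+1})^{1/k}\ge QL^{1/k}.
\]
In both cases the loss is at most $1/(Qu_N)$.

Now suppose that $\cd<u_N$, and put $L'=u_N/\cd\in(1,L]$. By
Theorem~\ref{thm:main}, $H/a_N$ is the same function of $L'$ as $H/Q$ is of $L$ in
Corollary~\ref{cor:all}. Hence
\[
H\ge a_NL'\exp\bigl(-\sqrt{8\ln k\,\ln L'}\,\bigr)
\ge\gamma(A_N/\cd)^{1/k}\ge QL^{1/k}.
\]
The first inequality also bounds the loss by
$\exp(\sqrt{8\ln k\,\ln L})/(a_Nu_N)$. So $\rho=Qu_N$ works, and it depends only on
$\delta$ and $\varepsilon$. \qed

\subsection*{B\quad Proofs for Section~\ref{sec:limits}}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}(b).}
Suppose such a reward function exists. Choose $B>1$ and $C'$ such that
$\beta=\ln(k-\delta/B)$ satisfies $C<C'<\sqrt{8\beta}$. By~\eqref{eq:cover},
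$H_x\to\infty$ as $x\to\infty$. So we can choose $x_0$ for which $h_0=\ln H_{x_0}$
exceeds $\ln L_0$ and
\[
C'\sqrt h-C\sqrt{h+C'\sqrt h}\ \ge\ \ln B\qquad\text{for all } h\ge h_0.
\]
Define $x_{t+1}=\exp(h_t+C'\sqrt{h_t})$ and $h_{t+1}=\ln H_{x_{t+1}}$.
By~\eqref{eq:cover}, $h_{t+1}\ge h_t+\ln B$. By~\eqref{eq:step}, the ratio
$w_{x_t}/H_{x_t}$ therefore grows by a factor at least $e^\beta$ at each step. It
starts at one or more, and $w_{x_{t+1}}\le x_{t+1}$. Hence
\[
h_{t+1}\le h_t+C'\sqrt{h_t}-\beta(t+1).
\]
Put $\xi_t=\sqrt{h_t}>0$. By concavity of the square root,
\[
\xi_{t+1}-\xi_t\le\frac{C'}2-\frac{\beta t}{2\xi_t}.
\]
In particular $\mu=\limsup\xi_t/t$ is finite. For each $\nu>\mu$ the right side is
eventually at most $C'/2-\beta/(2\nu)$, so $\mu\le C'/2-\beta/(2\nu)$. Since
$\nu+\beta/(2\nu)\ge\sqrt{2\beta}$, we obtain $C'/2\ge\mu-\nu+\sqrt{2\beta}$. Letting
$\nu\downarrow\mu$ gives $C'\ge\sqrt{8\beta}$, a contradiction. \qed

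\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:rigid}.}
By~\eqref{eq:cover} it suffices to prove $H_x\le x^{1/k}$ for all $x>1$. For a given
$x$, the indices $n,n'$ run through the subsequence of Lemma~\ref{lem:limit}. In
the chosen equilibrium of $T_n(x)$, some miner of cost $1/x$ has hashrate
$q^{(n)}\le x/n$. It does not gain by raising the total, so
\begin{equation}\label{eq:small}
(H'-H^{(n)})\bigl(p(H')-1/x\bigr)\le q^{(n)}\bigl(P^{(n)}-p(H')\bigr)
\qquad\text{for } H'>H^{(n)}.
\end{equation}
Letting $n\to\infty$ gives
\begin{equation}\label{eq:fringe}
p(H')\le1/x\qquad\text{for } H'>H_x.
\end{equation}

\smallskip
\noindent\emph{Properties (i) and (ii).}
We claim that $w_x=x$ whenever $p(\hat H)>0$ for some $\hat H>H_x$. Suppose instead
that $w_x<x$. Miner~1 could raise the total to $\hat H$, so its utility is bounded
away from zero for large $n$. The rates $P^{(n)}$ are bounded, so its hashrate is
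at least some $\gamma>0$ for all large $n$.

Suppose $n,n'$ are large and $D=H^{(n')}-H^{(n)}>0$. Then $D<\gamma$. Put
$\Delta=P^{(n)}-P^{(n')}$. By~\eqref{eq:small},
\[
0<D\bigl(P^{(n')}-1/x\bigr)\le x\Delta/n.
\]
In equilibrium $n'$, miner~1 does not gain by removing $D$, which gives
$\gamma\Delta\le DP^{(n)}$. Together these yield
$P^{(n')}-1/x\le xP^{(n)}/(\gamma n)$. This fails for large $n,n'$, because the left
side tends to $1/w_x-1/x>0$.

So $H^{(n)}=H_x$ for all large $n$, and $p(H_x)=1/w_x>1/x$.
With~\eqref{eq:fringe}, this contradicts (i). It also contradicts (ii). Indeed,
add one more miner of cost $1/x$, with hashrate zero. The scale stays above one,
and by~\eqref{eq:fringe} we still have an equilibrium. Exchanging the new miner
with a participant of cost $1/x$ gives an equilibrium with different
participants. This proves the claim.

Now fix $1<x_0<x$ and an integer $N\ge1$. Put $\tau=(x/x_0)^{1/N}$ and
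$x_i=x_0\tau^i$. Let $t\le N$ be the first index with $H_{x_t}\ge H_x$. For $i<t$, the
equilibrium totals that converge to $H_x$ eventually exceed $H_{x_i}$, and they
have positive rates. So the claim gives $w_{x_i}=x_i$. By~\eqref{eq:step} and
$w_{x_{i+1}}\le x_{i+1}$,
\[
H_{x_{i+1}}\le H_{x_i}\bigl(1+(\tau-1)/k\bigr),
\]
which is trivial if $H_{x_{i+1}}\le H_{x_i}$. Hence
$H_x\le x_0(1+(\tau-1)/k)^N$. Letting $N\to\infty$ and then $x_0\downarrow1$ gives
$H_x\le x^{1/k}$.

\smallskip
For the other two properties we prove the pointwise bound
\begin{equation}\label{eq:point}
p(H)\le H^{-k}\qquad\text{for all } H>1.
\end{equation}
Since $P^{(n)}\ge1/x$, it implies $H^{(n)}\le x^{1/k}$, as required.

\smallskip
\noindent\emph{Property (iii).}
Here $p$ is nonincreasing, and strictly decreasing where it is positive. Let
$H>1$ be a continuity point of $p$ with $p(H)>0$, and put $x=1/p(H)>1$. From
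$P^{(n)}\ge1/x$ we get $H_x\le H$, and~\eqref{eq:fringe} excludes $H_x<H$. So $H_x=H$,
and $w_x=x$ by continuity. By~\eqref{eq:above},
\[
p(H')\le\frac{p(H)}{1+k(H'/H-1)}\qquad\text{for all } H'>H.
\]
This also holds when $p(H)=0$. Continuity points are dense. Take a continuity
point $H_0>1$ and any $H>H_0$, and apply the inequality along partitions of
$[H_0,H]$ whose interior points are continuity points. As the mesh tends to
zero we obtain $p(H)\le p(H_0)(H_0/H)^k\le H_0^{\delta}H^{-k}$. Letting
$H_0\downarrow1$ proves~\eqref{eq:point}.

\smallskip
\noindent\emph{Property (iv).}
Fix $\varepsilon>0$. For $Y>0$ let
\[
V(Y)=\max_{H\ge Y}\,(H-Y)(p(H)-\varepsilon).
\]
The maximum exists because the objective is upper semicontinuous, vanishes at
$H=Y$, and is nonpositive for $H\ge1/\varepsilon$. The function $V$ is finite and
convex, being the supremum over $H>0$ of
$\max(H-Y,0)\max(p(H)-\varepsilon,0)$.

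Let $Y\ge Y_0:=\delta/k$ with $V(Y)>0$. Take a maximizer $H$, and put $q=H-Y$ and
$P=p(H)$. We claim that $q\le Y/\delta$, or equivalently $q\le H/k$.

Suppose not. Then $H>kY/\delta\ge1$, so $P<1$. Put $\alpha=(P-\varepsilon)/q$. For large
$n$, take one miner of cost $\varepsilon$ with hashrate $q$, and $n$ miners with
hashrate $q'=Y/n<q$ and cost $c'=P-\alpha q'>\varepsilon$. The first miner plays a
best response, which gives
\[
p(H+z)-P\le-\frac{\alpha qz}{q+z}\qquad\text{for } z>-q.
\]
If one of the others changes its hashrate by $z\ge-q'$, it gains
\[
(q'+z)\bigl(p(H+z)-P\bigr)+\alpha q'z\le\frac{\alpha z^2(q'-q)}{q+z}\le0.
\]
So this is an equilibrium, and it is not decentralized. The profile has
$\cd=(\varepsilon+nc')/(n-\delta)$, which tends to $P<1$. This contradicts (iv) and
proves the claim.

The line $Y'\mapsto(H-Y')(P-\varepsilon)$ supports $V$ at $Y$. So at each point of
differentiability $Y\ge Y_0$ with $V(Y)>0$,
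\[
V'(Y)=-V(Y)/q\le-\delta V(Y)/Y.
\]
At a point of differentiability with $V(Y)=0$ we have $V'(Y)=0$. Since $V$ is
locally Lipschitz, $Y^\delta V(Y)$ is nonincreasing on $[Y_0,\infty)$. The claim and
$r\le1$ also give $V(Y_0)\le1/k$. For any $H>1$, taking $Y=\delta H/k$ now yields
\[
(H/k)(p(H)-\varepsilon)\le V(Y)\le H^{-\delta}/k.
\]
Letting $\varepsilon\downarrow0$ proves~\eqref{eq:point}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:cont}.}
\emph{Construction.}
Choose $\Lambda_0\in(1,\Lambda)$ with $\Phi(\Lambda_0)>R$, and choose
$\tau\in(1,\Lambda/\Lambda_0)$. Take the finite schedule that the proof of
Corollary~\ref{cor:range} gives for $\Lambda_0$ and $R$. Keep all $a_j$ and $b_j$, but
replace the last equation of~\eqref{eq:uv} by
\[
u_{j+1}=\frac{v_j}{1+\kappa(\lambda_j-1)},
\]
where $\kappa>k$. Define the rate on $(0,Q]$ and on the tiers as before, with the
new values $u_j$, and define $W$ as in Proposition~\ref{prop:tangent}. For $\kappa$
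close enough to $k$,
\[
b_ju_{j+1}\ge\frac\tau\Lambda\quad(j<N),\qquad u_N<\frac1{QR},\qquad
\kappa<k+(\lfloor k\rfloor+1-k)\Bigl(1-\frac1\tau\Bigr),
\]
and $W$ is still convex. Indeed, its slope at $b_j$ now rises from $k/(b_jv_j)$ to
$\kappa/(b_jv_j)$, and the finitely many strict rises at the points $a_{j+1}$
persist.

If $n$ miners have $c_i<\cd$, then $n>k$ and their costs add up to $(n-k)\cd$. Hence
\begin{equation}\label{eq:tau}
X(\tau\cd)\ge n-(n-k)/\tau=k+(n-k)(1-1/\tau)>\kappa.
\end{equation}

Choose $E>\kappa$ with $M/E+k/\kappa\le1$, and on gap $j$ put
\[
p(H)=\max\bigl(v_j(b_j/H)^E,\ u_{j+1}\bigr).
\]
For $z>0$ we have $(1+z)^E\ge1+Ez>1+\kappa z$. So $p\le1/W$, and the gap consists of
a steep part $(b_j,d_j]$ followed by a nonempty flat part $(d_j,a_{j+1}]$. The rate
is continuous and nonincreasing, and $r\le1$.

\smallskip
\noindent\emph{Necessary conditions.}
Fix a profile with $m\le M$ and $1<L\le R$, so that $u_N<\cd<u_0$. As in
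Section~\ref{sec:eq}, no equilibrium has $H\le Q$. None lies in a steep part,
since there~\eqref{eq:foc} gives $\sum_is_i\le M/E<1$. Three possibilities remain.

If $a_j<H<b_j$, then $p(H)=\cd$ and $s_i=y_i(\cd)/k$. The equilibrium is inclusive,
$j<N$, and $\cd H\ge b_jv_j\ge1/\Lambda$.

If $H=b_j$, then~\eqref{eq:foc} and the deviation to $a_{j+1}$ give
\begin{equation}\label{eq:box}
\max\Bigl(\frac{y_i(v_j)}E,\ \frac{y_i(u_{j+1})}\kappa\Bigr)\le s_i
\le\frac{y_i(v_j)}k.
\end{equation}
Summing and using~\eqref{eq:tau} gives $\cd\le v_j$ and $u_{j+1}<\tau\cd$. So the
equilibrium is inclusive and $\cd H\ge1/\Lambda$.

If $H$ lies in the flat part of gap $j$, the right derivative gives
$y_i(u_{j+1})=0$ for all $i$ when $H<a_{j+1}$, and $y_i(u_{j+1})\le ks_i$ when
$H=a_{j+1}$. In both cases $u_{j+1}\le\cd$, so $\cd H\ge u_{j+1}b_j\ge1/\Lambda$.

\smallskip
\noindent\emph{Existence.}
Let $u_{l+1}\le\cd<u_l$. By convexity of $W$, tests (U) and (D) apply on tiers with
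$\sigma=k$, and at $b_l$ also with $\sigma=\kappa$. If $\cd>v_l$, the vector in
Theorem~\ref{thm:main}(c) is therefore an equilibrium.

Otherwise take $H=b_l$. In~\eqref{eq:box} with $j=l$, each lower bound is at most
the upper bound. The lower bounds add up to at most $M/E+k/\kappa\le1$, and the
upper bounds add up to at least one. So some shares satisfy~\eqref{eq:box}. Test
(D) with $\sigma=k$ excludes decreases. Test (U) with $\sigma=E$ excludes increases
into the steep part of gap $l$, and with $\sigma=\kappa$ it excludes increases to
$a_{l+1}$ or beyond. An increase into the flat part gives a utility that is
nonpositive or no larger than that at $a_{l+1}$.

In both cases we have an inclusive equilibrium $q^0$, with total $H^0\le b_l$ and
shares $s_i^0\ge y_i(u_{l+1})/\kappa$. Each of its participants has positive
utility.

\smallskip
\noindent\emph{Domination.}
An equilibrium $\tilde q$ that is not inclusive has its total $\tilde H$ in the
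flat part of some gap $j$. Since $u_{j+1}\le\cd<u_l$, we have $j\ge l$, and so
$H^0\le b_j<\tilde H$. A miner with $c_i\ge u_{j+1}$ has utility zero in $\tilde q$.

Suppose $c_i<u_{j+1}$. Then $\tilde H=a_{j+1}$. Let $\tilde Y_i$ and $Y_i^0$ be the
total hashrate of the other miners in $\tilde q$ and in $q^0$. By~\eqref{eq:gain}
with $\sigma=\kappa$, a miner facing $Y<b_j(1-y_i(u_{j+1})/\kappa)$ strictly prefers the
total $b_j$ to the total $a_{j+1}$. Therefore
\[
\tilde Y_i\ge b_j\bigl(1-y_i(u_{j+1})/\kappa\bigr)\ge H^0(1-s_i^0)=Y_i^0.
\]
Since $q^0$ is an equilibrium,
\[
U_i(q^0)\ge(a_{j+1}-Y_i^0)(u_{j+1}-c_i)\ge U_i(\tilde q).
\]
So no miner prefers $\tilde q$ to $q^0$. A participant of $q^0$ can be indifferent
only if $c_i<u_{j+1}$ and $\tilde Y_i=Y_i^0$, in which case
$\tilde q_i=q_i^0+\tilde H-H^0$. There are at least two participants. If all of
them were indifferent, summing would give $\tilde H\ge H^0+2(\tilde H-H^0)$, which
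is false. So some miner strictly prefers $q^0$. \qed

\end{document}
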